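\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\P{\mathbb P}\def\1{\mathbf 1}\def\e{\mathbf e}
\def\Bc{\mathcal B}\def\Cc{\mathcal C}\def\Ic{\mathcal I}
\def\Pc{\mathcal P}\def\Xc{\mathcal X}
\def\eps{\varepsilon}\def\Var{{\rm Var}}\def\Cov{{\rm Cov}}

\begin{document}

\title{Hidden inventories and self-consistent queue-reactive order books}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baradel, Bouchard, Evangelista and Mounjid asked whether agents who optimize against a queue-reactive model reproduce its statistics when they trade together. We answer this question for symmetric finite-state books under two accessibility conditions. There are $n$ market makers with bounded inventories, who send unit orders at Poisson times of rate proportional to $1/n$ and maximize their expected gain net of an inventory penalty. A model that is retrieved as $n\to\infty$ always exists, and the market is close to it in total variation up to times $o(n)$. This does not validate the model. At times of order $n$, the price has a hidden Gaussian drift which enters the volatility and the gains at leading order. Whenever this drift is non-zero, a market maker who sees the inventories gains an amount of order $\sqrt n$ by deviating. In a solvable book, where retrieval and optimality are exact for finite $n$, the true variance can exceed the calibrated one by any factor while every market maker expects a profit and makes a loss. Finally, a corrected dynamic programming equation yields approximate Nash equilibria, in strategies that observe the distribution of inventories, whose order flow is exactly queue-reactive with high probability up to times $o(n^2)$. Both horizons are sharp in the solvable book.
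\end{abstract}

\section{Introduction}

Queue-reactive models describe an order book as a Markov chain in which orders arrive at rates that depend on the current queues \cite{CdL,HLR}. They are easy to calibrate, and they are used to design trading strategies and to estimate their gains and risks \cite{NRS}. A trader who uses such a model treats the other participants as random flows. These participants are nevertheless optimizing as well, possibly against the same model. It is therefore natural to ask whether the model survives its own use.

Baradel, Bouchard, Evangelista and Mounjid \cite{BBEM} built a market simulator on this idea. Their agents share a queue-reactive prior, compute their optimal strategies under it, and then trade with each other. In their conclusion, they ask whether the statistics on which the strategies were calibrated can be recovered from these interactions, and how the market then depends on its population. The aim of this paper is to answer these questions for a large population, and to find out what such a recovery does and does not guarantee.

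We allow a general symmetric book with finitely many configurations, subject to Assumption \ref{ass}. It receives an exogenous flow and the orders of $n$ market makers. Each of them can act at Poisson times of rate $a/n$, so that the total activity is of order one and a position is held for a time of order $n$. Our agents are simpler than those of \cite{BBEM}. They have one unit order at a time, they cannot revise an order once it is sent, and an inventory penalty replaces the exponential utility. We obtain four results.

\begin{enumerate}
\item \emph{The statistics can always be retrieved.} There is a prior against which the market makers are asymptotically optimal, and which a calibration on their market returns as $n\to\infty$. Within any fixed number of holding periods, no test based on a window of length $o(n)$ can tell the market from the prior (Proposition \ref{prop:exist} and Theorem \ref{thm:retrieve}).

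\item \emph{Over a holding period, the price has a drift that the prior ignores.} We identify the limits of the price and of the gains (Theorem \ref{thm:limit}). The drift is non-zero when the mean impact of a market maker's orders depends on her inventory. A deviation based on the inventories then earns an amount of order $\sqrt n$, whereas the prescribed strategy earns an amount of order one (Theorem \ref{thm:dev}).

\item \emph{The resulting errors can be arbitrarily large.} In a solvable market of brokers and market makers, the prior is retrieved exactly and the strategies are exactly optimal under it. Yet it can underestimate the variance by any factor and predict gains of the wrong sign (Theorem \ref{thm:ex}). Different populations give the same limiting prior and different volatilities.

\item \emph{A queue-reactive law is nevertheless the outcome of an approximate equilibrium.} One extra term in the dynamic programming equation leads to approximate Nash equilibria of the true $n$-player game, in which the players observe the distribution of inventories. With high probability, their order flow is exactly queue-reactive up to times $o(n^2)$ (Theorem \ref{thm:nash}).
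\end{enumerate}

The second result has a simple cause. The distribution of inventories fluctuates by $n^{-1/2}$, and so do the order rates. This is of the same order as the sampling error of a calibration over one holding period. But the fluctuation lasts for a time $n$. It therefore moves the price by $\sqrt n$, which is the size of all the randomness that the prior predicts over that time.

Two lines of work are close to ours. The first derives the book from strategic behavior \cite{Par,GPR,Ros}. In particular, Lachapelle, Lasry, Lehalle and Lions \cite{LLLL} obtain queue-dependent flows from a mean field game. In these models, agents trade once around an exogenous value, so that they carry no inventory through an endogenous price. In mean field games of optimal trading, the limiting strategies are approximate Nash equilibria \cite{CJ,NV,LF}. There the market reacts to an average trading rate over a fixed horizon, and the above accumulation does not occur.

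The second line studies models that are refitted to the data they generate. Our fixed point is a large-population analogue of the equilibrium of Esponda and Pouzo \cite{EP}, and its existence follows from a similar argument. The stability of refitting in a dealer market is studied in \cite{NA}. It is well known that a misspecified model can be stable and still mislead its user. What is particular here is that the misspecification vanishes with $n$ while its consequences do not. On the empirical side, queue-reactive simulators have been corrected by exogenous price moves \cite{HLR} or by a memory term \cite{NRS}; in our market a memory term comes from the agents themselves. Our limit theorem uses the corrector method for multiscale chains, see Kang, Kurtz and Popovic \cite{KKP}.

The paper is organized as follows. Section \ref{sec:book} describes the book. Section \ref{sec:mm} treats the control problem of one market maker and constructs self-consistent priors. The full market is studied in Section \ref{sec:full}, and the corrected equilibrium in Section \ref{sec:nash}. Section \ref{sec:ex} contains the solvable market.

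\section{The order book and the priors}\label{sec:book}

The book is described by a reference price $P$, for instance the mid-price, and by a configuration $X$ in a finite set $\Xc$. A configuration lists the finitely many resting orders, with their ranks and their distances to $P$. Orders have types in a finite set $\Cc$.

When an order of type $c$ meets the configuration $x$, an outcome is drawn from a finitely supported law $\lambda(\cdot|x,c)$, which does not depend on who owns the orders. The outcome specifies the new configuration $x'$ and the price change $\delta$. It also specifies whether the incoming order, and each resting one, takes a given place in $x'$, leaves unexecuted, or is executed. The remaining places of $x'$ belong to exogenous traders, which covers the regeneration of depleted queues. The record of the times, types and outcomes of all orders is called the \emph{tape}.

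In configuration $x$, market makers may use the types in a subset $\Cc(x)$. These are orders for one unit, with side $s=s(c)$ equal to $1$ for a purchase and $-1$ for a sale. An execution changes the owner's inventory by $s$ and her cash by $g-sP$. Here $P$ is the price after the event, and the outcome specifies the gain $g$ relative to it, net of fees.

A \emph{prior} is a family of rates $\beta(c|x)\ge0$. Under it, orders of type $c$ arrive with intensity $\beta(c|X_{t-})$. We fix the rates $\beta^0$ of the exogenous flow. Cancellations are events of this flow, and their rates may depend on the configuration and on the place of the order. The best-limit dynamics of \cite{BBEM} is of this form when the queues are capped and the kernels depend on prices only through the spread.

\begin{Assumption}\label{ass}
\begin{enumerate}[\rm (i)]
\item The data are invariant under an involution that exchanges buying and selling, changes $\delta$ into $-\delta$, and preserves $g$.
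\item There is $x_\circ\in\Xc$ such that, from any $x$, some finite sequence of exogenous events of positive probability removes all the orders resting in $x$ and leads to $x_\circ$.
\item Exogenous events can lead from $x_\circ$ to some $x_+$ where a buy order $c_+\in\Cc(x_+)$ is executed with positive probability, at once or through further exogenous events.
\end{enumerate}
\end{Assumption}

This assumption is in force throughout. Let $\Bc$ be the compact set of symmetric priors with $\beta^0\le\beta\le\beta^0+a$, where $a>0$ is fixed. Under $\beta\in\Bc$, the chain $X$ has a unique invariant law $\varpi$, and the mean drift of $P$ is zero by symmetry. The Poisson equation thus gives a unique $h$ with $\sum_x\varpi(x)h(x)=0$ such that
\begin{equation}\label{eq:impact}
\sum_c\beta(c|x)\Delta(x,c)=0\ \text{ for all }x,\qquad
\Delta(x,c):=\int\big(\delta+h(x')-h(x)\big)\,d\lambda(\cdot|x,c).
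\end{equation}
The martingale $M:=P+h(X)$ is the micro-price of Stoikov \cite{Sto}, and $\Delta(x,c)$ is the permanent impact of an order according to the prior. The variance predicted by the prior is $\sigma^2:=\lim_{t\to\infty}t^{-1}\Var(P_t)$.

For $c\in\Cc(x)$, let $f(x,c)$ be the probability under $\beta$ that the order is eventually executed. Let $\hat g(x,c)$ be the expectation of $g+sh(X)$, evaluated just after the execution and counted as zero if there is none. Doing nothing is denoted by $c=0$, with $\Delta=f=\hat g=s=0$. The quantities $\varpi,h,f,\hat g$ are given by non-singular linear systems. They are therefore continuous and bounded on $\Bc$, and $\varpi(x_+)f(x_+,c_+)$ is bounded away from zero.

\section{The control problem of a market maker}\label{sec:mm}

\subsection{Strategies and gains}

Inventories take values in $\Ic:=\{-L,\dots,L\}$, with $L\ge1$. A market maker is \emph{busy} if she has a resting order, and \emph{free} otherwise. She has her own Poisson clock of rate $a/n$. If it rings while she is free with inventory $i$, she chooses an element of
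$$
\Cc(x,i):=\{0\}\cup\{c\in\Cc(x):|i+s(c)|\le L\}.
$$
A strategy may be randomized and may use the whole past, including the inventories of the others. A \emph{policy} is a family of laws $\pi(\cdot|x,i)$ on $\Cc(x,i)$. Let $I$ be her inventory and $V:=\text{cash}+IP$ her wealth. Given an even penalty $\gamma$, her payoff over $T$ holding periods is
$$
\Gamma_T:=\E\Big[V_{nT}-V_0-\frac1n\int_0^{nT}\gamma(I_t)\,dt\Big].
$$
For a prior $\beta\in\Bc$ and a function $w$ on $\Ic$, the value of an order is
$$
Q_w(x,i,c):=i\Delta(x,c)+\hat g(x,c)+f(x,c)\big(w(i+s(c))-w(i)\big).
$$
The constants $C$ and $O(\cdot)$ below depend only on the data and on bounds for the test functions involved. Subscripts indicate any further dependence.

\begin{Lemma}\label{lem:one}
Fix $\beta\in\Bc$ and a stopping time $\tau\le nT$. Let one market maker use any strategy, from any initial state, and let $\chi_t$ be the law of the choice she would make at $t$, which is $c=0$ when she is busy. Assume that the other orders have intensities $\beta_t(c)$ between $\beta^0(c|X_{t-})$ and $\beta^0(c|X_{t-})+a$, and that $\sum_c|\beta_t(c)-\beta(c|X_{t-})|\le\eta$ up to $\tau$, where $\eta\le a|\Cc|$. Set
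$$
d_t:=\sum_c\big(\beta_t(c)-\beta(c|X_t)\big)\Delta(X_t,c).
$$
\begin{enumerate}[\rm (a)]
\item Her expected busy time before $\tau$ is at most $C(1+T)$.
\item For every $w$,
$$
\E[V_\tau-V_0]=\E\int_0^\tau\Big(I_td_t+\frac an\sum_c\chi_t(c)Q_w(X_t,I_t,c)\Big)dt+O(1+\eta T).
$$
\item If $\sum_x\varpi(x)\phi(x,i)=0$ for all $i$, then
$\frac1n\E\int_0^\tau\phi(X_t,I_t)\,dt=O\big(\frac{1+T}n+\eta T\big)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
All intensities are bounded, and they are at least $\beta^0$. Whatever the past, the sequence of Assumption \ref{ass}(ii) thus occurs within one unit of time, with no other event, with a probability bounded away from zero. Each of her orders therefore rests for a time of bounded mean. She sends at most $aT$ orders on average, which proves (a).

When she is busy, let $\psi_t$ be the expectation under $\beta$ of the amount $g+sh(X)+w(I+s)-w(I)$ obtained at the execution of her order, counted as zero if there is none. Set $\psi_t=0$ when she is free. The process
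$$
\Psi:=\text{cash}+IM+w(I)+\psi
$$
differs from $V$ by a bounded quantity. When she sends $c$, its mean jump is $Q_w(X_{t-},I_{t-},c)$. The other orders act on $\Psi$ through $I_{t-}dM_t$, which has drift $I_td_t$ by \eqref{eq:impact}, and through her resting order. The latter contribution has no drift under the rates $\beta$, by the definition of $\psi$. Its drift is thus $O(\eta)$ when she is busy, and zero otherwise. Together with (a), this gives (b).

For (c), let $u(\cdot,i)$ solve $\mathcal L_\beta u(\cdot,i)=-\phi(\cdot,i)$, where $\mathcal L_\beta$ is the generator of $X$ under $\beta$. The drift of $u(X,I)$ is $-\phi(X,I)+O(\eta+1/n+\1_{\rm busy})$. Dynkin's formula and (a) conclude.
\end{proof}

\subsection{The dynamic programming equation}

Given $\beta$ and $\pi$, write $\langle F\rangle_i:=a\sum_{x,c}\varpi(x)\pi(c|x,i)F(x,i,c)$. We set
$$
D_i:=\langle\Delta\rangle_i,\qquad G(i,i\pm1):=\langle f\1_{\{s=\pm1\}}\rangle_i,
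$$
and complete $G$ into the generator of a birth and death chain on $\Ic$. Thus $D_i$ is the mean impact, per holding period, of a market maker with inventory $i$. Note that
\begin{equation}\label{eq:Qavg}
\langle Q_w\rangle_i=iD_i+\langle\hat g\rangle_i+Gw(i).
\end{equation}
The ergodic dynamic programming equation for $(\rho,w,\pi)$ is
\begin{equation}\label{eq:DP}
\rho+\gamma(i)=\langle Q_w\rangle_i=a\sum_x\varpi(x)\max_{c\in\Cc(x,i)}Q_w(x,i,c),\qquad i\in\Ic.
\end{equation}

\begin{Proposition}\label{prop:verif}
Let \eqref{eq:DP} hold, let the other orders follow the prior $\beta$, and let $T\le n$. Then $\Gamma_T\le\rho T+C$ for every strategy, and $\Gamma_T\ge\rho T-C$ for the policy $\pi$.
\end{Proposition}

\begin{proof}
Apply Lemma \ref{lem:one} with $\eta=0$ and $d=0$. In (b), bound $\sum_c\chi_t(c)Q_w$ by $\max_cQ_w$, and average over $x$ by (c). For the policy $\pi$, one has $\chi_t=\pi(\cdot|X_t,I_t)$ outside the busy time, which (a) controls.
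\end{proof}

Hence $\rho$ is the payoff per holding period that the prior promises.

\subsection{Self-consistent priors}

Let $m$ be a law on $\Ic$, viewed as a row vector. A population with inventories distributed as $m$ is stationary and generates the rates $\beta$ if
\begin{equation}\label{eq:cons}
mG=0,\qquad \beta(c|x)=\beta^0(c|x)+a\sum_im_i\pi(c|x,i)\quad\text{for }c\in\Cc.
\end{equation}

\begin{Definition}
A triple $(\beta,\pi,m)$ is self-consistent if it is symmetric, satisfies \eqref{eq:cons}, and satisfies \eqref{eq:DP} for some $(\rho,w)$.
\end{Definition}

The symmetry acts on inventories by $i\mapsto-i$. We prove existence in a form that will also serve in Section \ref{sec:nash}. An \emph{$\eps$-policy} does nothing with probability $\eps$, chooses uniformly in $\Cc(x,i)$ with probability $\eps$, and otherwise follows some policy $\pi'$.

\begin{Proposition}\label{prop:exist}
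Let $\eps\in[0,1/4]$ and $\nu\in\{0,1\}$. There are a symmetric triple $(\beta,\pi,m)$ satisfying \eqref{eq:cons}, and a pair $(\rho,w)$ bounded independently of $\eps$, such that
\begin{equation}\label{eq:DPnu}
\rho+\gamma(i)+\nu\,iD_i=\langle Q_w\rangle_i,\qquad i\in\Ic,
\end{equation}
and $\pi$ is an $\eps$-policy with $\pi'(\cdot|x,i)$ carried by the maximizers of $Q_w(x,i,\cdot)$. In particular, for $\eps=\nu=0$, a self-consistent triple exists.
\end{Proposition}

\begin{proof}
Fix a discount rate $r>0$. The symmetric pairs $(\pi,m)$, with $\pi$ an $\eps$-policy, form a compact convex set. Such a pair determines $\beta\in\Bc$ by the second relation in \eqref{eq:cons}, and then $D$ and $G$, continuously. Let $w_r$ be the unique solution of
$$
rw_r(i)+\gamma(i)+\nu\,iD_i=\max_{\tilde\pi}\ a\sum_{x,c}\varpi(x)\tilde\pi(c|x,i)Q_{w_r}(x,i,c),
$$
where $\tilde\pi$ ranges over $\eps$-policies. It is the value function of a discounted control problem on $\Ic$. It is even, it is continuous in $(\pi,m)$, and $r|w_r|\le C$.

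To $(\pi,m)$ we associate all symmetric pairs made of an $\eps$-policy whose $\pi'$ is carried by the maximizers of $Q_{w_r}$, and of an invariant law of $G$. This set is convex. It is non-empty, since any choice can be averaged with its mirror image. The correspondence has a closed graph, so it has a fixed point by Kakutani's theorem.

By using $c_+$ or its mirror image, an $\eps$-policy can move the inventory towards any target $j$ at a rate bounded away from zero. The total jump rate is at most $a$, so $j$ is reached in a time of bounded mean. As rewards and $rw_r$ are bounded, $w_r(i)\ge w_r(j)-C$ for all $i,j$, uniformly in $r$ and $\eps$. We let $r\to0$ along a sequence on which the fixed points, $w_r-w_r(0)$ and $rw_r(0)$ converge. All the required relations pass to the limit.
\end{proof}

\section{The full market}\label{sec:full}

We fix a self-consistent triple and let $n$ market makers use $\pi$ in a book whose only other flow is $\beta^0$. Initially, $X_0=x_\circ$, everybody is free, and the inventories are independent with law $m$.

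\subsection{Fluctuations of the inventories}

Let $N_t(i)$ be the number of market makers with inventory $i$, and $N^\circ_t(i)$ the number of free ones among them. The difference is bounded, because the book is finite. We set
$$
\xi^n_t:=\frac{N_{nt}-nm}{\sqrt n},\qquad \Pc^n_t:=\frac{P_{nt}-P_0}{\sqrt n}.
$$
Label each order of a market maker with the inventory of its owner, and let $Y$ be the configuration together with these labels. Orders of type $c$ and label $i$ arrive at rate $a\pi(c|X,i)N^\circ(i)/n$. Given $Y$, an order and its outcome determine the jumps of $Y$, $N$ and $M$.

Replacing $N^\circ/n$ by $m$ gives the \emph{frozen} rates. Under them, the tape follows $\beta$ and $Y$ is a finite Markov chain. By Assumption \ref{ass}(ii), it has a unique invariant law. We write $\bar\phi$ for the mean of a function $\phi(y)$ under this law, and $\e_i$ for the unit vectors of $\mathbb R^\Ic$.

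\begin{Lemma}\label{lem:corr}
Under \eqref{eq:cons}, there is a function $u$ such that $U:=(N+u(Y),M)$ has no drift under the frozen rates.
\end{Lemma}

\begin{proof}
Let $u_1(y)$ be the sum, over the labeled resting orders, of $\e_{i+s}-\e_i$ times the probability of execution under $\beta$. Orders already in the book contribute no drift to $N+u_1(Y)$. New orders contribute
$$
a\sum_{i,c}m_i\pi(c|x,i)f(x,c)(\e_{i+s(c)}-\e_i).
$$
This function of $x$ has mean $mG=0$ under $\varpi$. It suffices to add to $u_1$ the solution of the corresponding Poisson equation.
\end{proof}

Let $b_i(y)$ be the sum over $c$ of $a\pi(c|x,i)$ times the mean jump of $U$ caused by an order of type $c$ and label $i$. Let $\Sigma(y)$ be the rate of the predictable bracket of $U$ under the frozen rates. The last component of $\bar b_i$ is $D_i$, and we define the matrix $J$ by
\begin{equation}\label{eq:J}
\bar b_i=(J_{i\,\cdot},D_i).
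\end{equation}
The last diagonal entry of $\bar\Sigma$ is $\sigma^2$. The true rates are affine in $N^\circ$, so the true drift of $U$ is exactly $\sum_i(N^\circ(i)/n-m_i)b_i(Y)$. Hence
\begin{equation}\label{eq:dec}
(\xi^n_t,\Pc^n_t)=(\xi^n_0,0)+\int_0^t\sum_i\xi^n_r(i)b_i(Y_{nr})\,dr+B^n_t+O\Big(\frac{1+t}{\sqrt n}\Big).
\end{equation}
Here $B^n$ is a martingale with jumps $O(n^{-1/2})$. Its bracket has a bounded rate, equal to $\Sigma(Y_{nt})+O((1+|\xi^n_t|)/\sqrt n)$.

\begin{Lemma}\label{lem:est}
Fix $T>0$.
\begin{enumerate}[\rm (i)]
\item $\E\sup_{t\le T}|\xi^n_t|^4\le C_T$, and $\E|\xi^n_t-\xi^n_r|^4\le C_T(|t-r|^2+1/n)$ for $r,t\le T$.
\item If the processes $Z^n$ are tight with continuous limit points, then, for every $\phi$,
$$
\sup_{t\le T}\Big|\int_0^tZ^n_r\big(\phi(Y_{nr})-\bar\phi\big)dr\Big|\to0\quad\text{in probability.}
$$
\item All inventories stay in the support of $m$, and only orders with $\beta(c|X_{t-})>0$ are sent.
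\end{enumerate}
\end{Lemma}

\begin{proof}
Point (i) follows from \eqref{eq:dec} and the inequalities of Burkholder, Davis and Gundy and of Gronwall.

For (ii), solve the Poisson equation of the frozen chain for $\phi-\bar\phi$. Then $\int_0^{nt}(\phi(Y_r)-\bar\phi)dr$ is the sum of a bounded term, a martingale with bracket $O(nt)$, and an error $O(\sqrt n\,t\,(1+\sup|\xi^n|))$ due to the difference of the rates. By (i), its supremum is $O_T(\sqrt n)$ in $L^2$. This proves (ii) for $Z^n=1$. The general case follows by approximating $Z^n$ by step functions on a fixed grid.

As long as all inventories lie in the support of $m$, \eqref{eq:cons} shows that only orders with a positive rate $\beta$ are sent. So $X$ stays in the support of $\varpi$, which contains $x_\circ$, and an order can be executed only if its probability $f$ is positive. A jump of an inventory from $i$ to $i+s$ thus requires $G(i,i+s)>0$. Since $mG=0$, this forces $m_{i+s}>0$, which proves (iii).
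\end{proof}

\subsection{Retrieval of the statistics}

\begin{Theorem}\label{thm:retrieve}
Let $(\beta,\pi,m)$ be self-consistent, and let $T>0$.
\begin{enumerate}[\rm (i)]
\item If $\varpi(x)>0$, the number of orders of type $c$ received in configuration $x$ during $[0,nT]$, divided by the time spent in $x$, converges in probability to $\beta(c|x)$.
\item Let $0\le t\le t+S\le nT$. The joint law of $X_t$ and of the tape on $(t,t+S]$ is within $C_T\sqrt{S/n}$, in total variation, of the law given by the prior started from the law of $X_t$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The total intensities satisfy $\beta_r(c)=\beta(c|X_r)+O((1+|\xi^n_{r/n}|)/\sqrt n)$ for almost every $r$. The number of orders differs from its compensator by $O_T(\sqrt n)$ in $L^2$, and the fraction of time spent in $x$ tends to $\varpi(x)$ by Lemma \ref{lem:est}(ii). This proves (i).

The outcomes have the same conditional law $\lambda$ in both models, and $\beta_r(c)$ vanishes when $\beta(c|X_{r-})$ does, by Lemma \ref{lem:est}(iii). By the likelihood formula for marked point processes \cite{Bre}, the relative entropy of the two laws is
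$$
\E\int_t^{t+S}\sum_c\Big(\hat\beta_r(c)\log\frac{\hat\beta_r(c)}{\beta(c|X_r)}-\hat\beta_r(c)+\beta(c|X_r)\Big)dr,
$$
where $\hat\beta_r$ is the conditional expectation of $\beta_r$ given the observed past. Since $v\log(v/v')-v+v'\le(v-v')^2/v'$, Jensen's inequality and Lemma \ref{lem:est}(i) bound this by $C_TS/n$. Pinsker's inequality gives (ii).
\end{proof}

Point (ii) covers every statistic of a short window, and not only those that were calibrated.

\subsection{Price and gains over a holding period}

Let $\iota$ be the vector $(i)_{i\in\Ic}$, and let $W^n_t:=\frac1n\sum_{k=1}^n(V^k_{nt}-V^k_0)$ be the average gain of the market makers.

\begin{Theorem}\label{thm:limit}
Let $(\beta,\pi,m)$ be self-consistent. Then $(\xi^n,\Pc^n,W^n)$ converges in law, on compact time intervals, to the solution of
\begin{align*}
d\xi_t&=\xi_tJ\,dt+dB^\xi_t,\\
d\Pc_t&=\zeta_t\,dt+dB^P_t,\qquad\text{where }\zeta_t:=\xi_t\cdot D,\\
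dW_t&=\sum_im_i\langle\hat g\rangle_i\,dt+(\xi_t\cdot\iota)\,d\Pc_t,
\end{align*}
with $\Pc_0=W_0=0$. The vector $\xi_0$ is centered Gaussian with covariance $R_0={\rm diag}(m)-m^\top m$. The process $(B^\xi,B^P)$ is a Brownian motion with covariance $\bar\Sigma$, independent of $\xi_0$. If $R_t$ is the covariance of $\xi_t$, then
\begin{align}
\Var(\Pc_T)&=\sigma^2T+2\int_0^T\Cov(\Pc_t,\zeta_t)\,dt,\label{eq:var}\\
\lim_{n\to\infty}\Gamma_T&=\rho T+\int_0^T\iota\cdot(R_t-R_0)D\,dt.\label{eq:gain}
\end{align}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:est}, the bracket of $B^n$ tends to $\bar\Sigma t$ in probability. Martingales with uniformly vanishing jumps and such brackets converge to the Brownian motion with covariance $\bar\Sigma$ \cite[Theorem 7.1.4]{EK}. This holds along any sequence of initial states with bounded $\xi^n_0$, so the limit is independent of the Gaussian limit of $\xi^n_0$. By \eqref{eq:dec}, $(\xi^n,\Pc^n)$ is then tight with continuous limit points. Lemma \ref{lem:est}(ii) allows us to replace $b_i(Y)$ by $\bar b_i$. By \eqref{eq:J}, every limit point solves the first two equations, whose solution is unique.

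Since $m\cdot\iota=0$, the total inventory is $\sqrt n\,\xi^n\cdot\iota$. Valuing it at $M$ instead of $P$ gives
$$
W^n_t=\frac1{\sqrt n}\int_0^t(\xi^n_{r-}\cdot\iota)\,dM_{nr}+\frac{\mathcal G_{nt}}n+O\Big(\frac{\sup|\xi^n|}{\sqrt n}\Big),
$$
where $\mathcal G$ is the sum of $g+sh(X)$ over the executions of the market makers. Add to $\mathcal G$ the expected contribution, under $\beta$, of their resting orders, which is bounded. As in Lemma \ref{lem:corr}, the sum has drift $a\sum_{i,c}m_i\pi(c|X,i)\hat g(X,c)$, up to $O((1+|\xi^n|)/\sqrt n)$. Its martingale part is $O_T(\sqrt n)$ in $L^2$. So $\mathcal G_{nt}/n\to t\sum_im_i\langle\hat g\rangle_i$.

In the first term, the part coming from the drift of $M$ converges by Lemma \ref{lem:est}(ii). The other part is an integral against $B^n$. Stochastic integrals of adapted processes converge whenever integrands and integrators converge jointly and the integrators are martingales with uniformly bounded expected brackets \cite[Theorem 2.2]{KP}. This proves the convergence of $W^n$.

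Formula \eqref{eq:var} is It\^o's formula. By Lemma \ref{lem:est}(i), $W^n_T$ is bounded in $L^2$. As the market makers are exchangeable, $\Gamma_T$ tends to
$$
T\sum_im_i\big(\langle\hat g\rangle_i-\gamma(i)\big)+\int_0^T\iota\cdot R_tD\,dt.
$$
By \eqref{eq:Qavg}, \eqref{eq:DP} and $mG=0$, we have $\rho=\sum_im_i(iD_i+\langle\hat g\rangle_i-\gamma(i))$. Since $\iota\cdot R_0D=\sum_im_iiD_i$, formula \eqref{eq:gain} follows.
\end{proof}

\begin{Remark}
The first terms in \eqref{eq:var} and \eqref{eq:gain} are the predictions of the prior. By exchangeability, the integrand in \eqref{eq:gain} is the limit of $n\E[I^1_{nt}D_{I^2_{nt}}]$. It measures crowding: the dependence between two inventories is only of order $1/n$, but each market maker bears the impact of $n-1$ others.
\end{Remark}

\subsection{Profitable deviations}

\begin{Theorem}\label{thm:dev}
Let $(\beta,\pi,m)$ be self-consistent, with $D_i\ne0$ for some $i$ in the support of $m$. For every $T>0$, there is $\kappa>0$ such that, for large $n$, one market maker can increase $\Gamma_T$ by at least $\kappa\sqrt n$ while the others keep using $\pi$. If $\Cov(\Pc_T,\zeta_T)\ne0$, she can do so by observing only the tape and her own position.
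\end{Theorem}

\begin{proof}
\emph{Step 1: a signal.} Let $H$ be the space of vectors with zero sum that are carried by the support of $m$. By Lemma \ref{lem:est}(iii), $\xi_t\in H$, and $\xi_0$ is non-degenerate on $H$. Now $\xi_T$ is the sum of $\xi_0\exp(TJ)$ and an independent centered vector. Hence $\exp(TJ)$ maps $H$ onto itself, and $\xi_T$ is non-degenerate on $H$. As $D$ is odd, it is not constant on the support of $m$, so $\Var(\zeta_T)>0$.

We take $Z:=\zeta$ for the first claim and $Z:=\pm\Pc$ for the second, so that $\Cov(Z_T,\zeta_T)>0$. We write $Z^n$ and $\zeta^n$ for the corresponding processes before the limit.

\emph{Step 2: the strategy.} Fix $t_0\in(0,T)$ with $T-t_0\le1$, and a level $z$. The deviator does nothing until $nt_0$. If $Z^n_{t_0}>z$ and $I_0\le0$, she then sends $c_+$ whenever she can do so in configuration $x_+$, until she has bought one unit. Let $n\tau$ be the time of this purchase, with $\tau=\infty$ if there is none.

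Suppose that she is trying to buy. By Assumption \ref{ass}, each time interval of length $3$ brings a success with conditional probability at least $1/(Cn)$. Indeed, the first unit of time clears the book and leads to $x_+$, her clock rings during the second, and the order is executed by the end of the third. Hence there is $q>0$, depending only on the data, such that for fixed $t\in(t_0,T]$ and large $n$,
\begin{equation}\label{eq:fill}
q(t-t_0)\le\P[\tau\le t\,|\,\mathcal F_{nt_0}]\le a(t-t_0)\quad\text{on }\{Z^n_{t_0}>z,\ I_0\le0\}.
\end{equation}
The pair $(Z_T,\zeta_T)$ is Gaussian and positively correlated. We can thus choose $z$ so large that $\E[\1_{\{Z_T>z\}}(q\zeta_T^+-a\zeta_T^-)]>0$. By continuity, the same expectation at time $t_0$ exceeds some $q'>0$ for all $t_0$ close to $T$.

\emph{Step 3: the payoff.} One market maker changes the rates by $O(1/n)$ and $\xi^n_0$ by $O(n^{-1/2})$. So \eqref{eq:dec}, Lemma \ref{lem:est}(i)--(ii) and the limit of $(\xi^n,\Pc^n)$ are unchanged, even conditionally on $I_0$. In Lemma \ref{lem:one}, $\sqrt n\,d_{nt}$ is the last component of $\sum_i\xi^n_t(i)b_i(Y_{nt})$, up to $O(n^{-1/2})$. Since $I$ jumps at most once, Lemma \ref{lem:one}(b) and Lemma \ref{lem:est} give
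$$
\frac{\Gamma_T}{\sqrt n}=\E\int_0^T\big(I_0+\1_{\{\tau\le t\}}\big)\zeta^n_t\,dt+o(1).
$$
The term with $I_0$ tends to zero, because $\zeta$ is centered. By \eqref{eq:fill} and $\P[I_0\le0]\ge1/2$,
$$
\liminf_n\E[\1_{\{\tau\le t\}}\zeta^n_{t_0}]\ge\frac{q'}2(t-t_0).
$$
By H\"older's inequality and Lemma \ref{lem:est}(i),
$$
\limsup_n\E\big[\1_{\{\tau\le t\}}|\zeta^n_t-\zeta^n_{t_0}|\big]\le C_T(t-t_0)^{3/4}(t-t_0)^{1/2}.
$$
For $t_0$ close to $T$, the first bound dominates, and $\liminf_n\Gamma_T/\sqrt n>0$. The payoff of $\pi$ is bounded in $n$ by \eqref{eq:gain}.
\end{proof}

\begin{Remark}
The condition on $D$ holds if the market makers do send orders, and if each of their orders has $f>0$ and an impact $\Delta$ with the sign of its side. Indeed, the support of $m$ then contains a recurrent class of $G$ with more than one point. At the top of this class only sell orders are sent, so $D$ is negative there. Conversely, if their orders have no impact, then $d=0$ and Lemma \ref{lem:one}(b) bounds all payoffs by $C(1+T)$. This is the case of perfectly hedged traders, for whom one can take $P\equiv0$.
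\end{Remark}

\section{An equilibrium with a queue-reactive tape}\label{sec:nash}

To remove the hidden drift, the market makers with a given inventory should trade a little less when they are numerous, and a little more when they are few. The others then offset the flow that is expected from any one of them. A market maker with inventory $i$ thus faces an extra drift $-D_i$ per holding period. This explains the term $iD_i$ in \eqref{eq:DPnu}.

Fix $\eps\in(0,1/4]$ and take $(\beta,\pi,m,\rho,w)$ as in Proposition \ref{prop:exist} with $\nu=1$. The uniform choices make $G$ irreducible, so $m$ has full support. The initial state is as in Section \ref{sec:full}. Let $\tau$ be the first time at which $|N^\circ_t(i)-nm_i|>\eps nm_i$ for some $i$. Up to $\tau$, a free market maker with inventory $i$ sends each $c\ne0$ with probability
\begin{equation}\label{eq:strat}
\frac{nm_i}{N^\circ_{t-}(i)}\,\pi(c|X_{t-},i).
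\end{equation}
These probabilities sum to at most one, because $\pi(0|x,i)\ge\eps$. After $\tau$, she sends nothing.

\begin{Theorem}\label{thm:nash}
Let all market makers use this strategy, and let $T=T_n=o(n)$.
\begin{enumerate}[\rm (i)]
\item The tape can be coupled with a path of the queue-reactive model $\beta$ so that they coincide on $[0,nT]$ with probability at least $1-C_\eps(1+T)/n$.
\item For large $n$, each market maker has $\Gamma_T\ge\rho T-C(1+\eps T)$, and any unilateral deviation gives $\Gamma_T\le\rho T+C(1+\eps T)$. The constant $C$ does not depend on $\eps$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By \eqref{eq:strat}, orders with label $i$ arrive exactly at the frozen rates up to $\tau$. The tape thus has the intensities $\beta$ up to $\tau$. If one market maker deviates, the rates change by $O(1/n)$. In both cases, by Lemma \ref{lem:corr}, $N+u(Y)$ has drift $O(1/n)$ up to $\tau$, and its martingale part has a bracket with bounded rate. Doob's inequality gives
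$$
\E\sup_{t\le\tau\wedge nT}|N^\circ_t-nm|^2\le C_\eps(n+nT+T^2).
$$
Hence, for $T\le n$ and uniformly over deviations,
\begin{equation}\label{eq:exit}
\P[\tau\le nT]\le C_\eps(1+T)/n.
\end{equation}
This proves (i).

Consider one market maker, with any strategy. Up to $\tau$, the other orders have the intensities $\beta$ minus her own prescribed intensities. So Lemma \ref{lem:one} applies at $\tau':=\tau\wedge nT$ with $\eta=a/n$. The ratio in \eqref{eq:strat} is within $2\eps$ of one, so that
$$
d_t=-\frac an\sum_c\pi(c|X_t,I_t)\Delta(X_t,c)+O\Big(\frac{\eps+\1_{\rm busy}}n\Big).
$$
Moreover, $\pi$ chooses a maximizer of $Q_w$ with probability at least $1-2\eps$. Therefore
$$
\sum_c\chi_t(c)Q_w(X_t,I_t,c)\le\sum_c\pi(c|X_t,I_t)Q_w(X_t,I_t,c)+C\eps,
$$
and the two sums differ by $O(\eps+\1_{\rm busy})$ for the prescribed strategy. By Lemma \ref{lem:one} and \eqref{eq:DPnu}, her payoff up to $\tau'$ is at most
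$$
\frac1n\E\int_0^{\tau'}\big(\langle Q_w\rangle_{I_t}-I_tD_{I_t}-\gamma(I_t)\big)dt+C(1+\eps T)=\frac{\rho\,\E[\tau']}n+C(1+\eps T).
$$
For the prescribed strategy, it is at least $\rho\,\E[\tau']/n-C(1+\eps T)$.

After $\tau$, the other orders follow $\beta^0\in\Bc$. Lemma \ref{lem:one}(b), applied from $\tau$ with this prior and $w=0$, shows that the rest of the payoff is $O(1+T)\,\P[\tau\le nT]$. The same bound holds for $T-\E[\tau']/n$. By \eqref{eq:exit}, $\P[\tau\le nT]\le\eps$ for large $n$, which proves (ii).
\end{proof}

When $T_n\to\infty$, the benefit of a deviation per holding period is thus $O(\eps)$ in the limit. In Theorem \ref{thm:dev}, it is unbounded in $n$ over a single holding period.

\section{A solvable market with brokers and market makers}\label{sec:ex}

\subsection{The model}

The brokers of \cite{BBEM} post limit orders and turn aggressive when they fall behind their schedule. We consider the simplest book with this feature. The configuration is $x=1$ if a broker's buy order rests inside the spread, $x=-1$ if a sell order does, and $x=0$ otherwise.

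\begin{itemize}
\item Broker orders arrive at rate one, with independent fair signs. If the previous order is still resting, it is first converted into an aggressive order, which moves $P$ by $x$.
\item Long-term investors take a resting order at rate $\alpha_0\ge0$. The price does not move.
\item A market maker whose clock rings can also take the resting order. She trades on side $-x$ with a constant gain $g$, and the price does not move. The tape does not show who took the order.
\end{itemize}

We take $\gamma=0$. Assumption \ref{ass} holds with $x_\circ=1$ and $x_+=-1$. The relevant priors are determined by the rate at which a resting order is taken. We call \emph{greedy} the policy that takes an order whenever the inventory limit allows it. Set
$$
\ell:=2L+1,\qquad \alpha:=\alpha_0+\frac{2La}\ell,\qquad p:=\frac1{1+\alpha},\qquad
\Lambda:=\frac1{1+\alpha_0},\qquad \theta:=1-\frac p\Lambda=\frac{2Lap}\ell.
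$$
Under the prior with rate $\alpha$, we have $\varpi(\pm1)=p/2$ and $h(x)=px$. An order of side $s$ has $\Delta=ps$, $f=1$ and $\hat g=g$. For $w(i)=-\big(p/2+(g-p/2)/\ell\big)i^2$, its value is
$$
Q_w=(2g-p)(L-si)/\ell.
$$
Hence, if $g\ge p/2$, this prior, the greedy policy and the uniform law $m$ are self-consistent, with $\rho=\theta(g-p/2)$. The number $\theta$ is the share of the broker orders that the market makers absorb.

\subsection{Exact variance and gains}

The next lemma is the usual bookkeeping of linear permanent impact, see \cite{HS}.

\begin{Lemma}\label{lem:book}
Let resting orders be taken exogenously at rate $\alpha'$, and set $p':=1/(1+\alpha')$. Let any number of market makers use any strategies. Denote by $A$, $\mathcal V$ and $\mathcal N$ their total inventory, wealth and number of trades. Then
$$
Z:=P+p'(X-A)\qquad\text{and}\qquad \mathcal V+p'AX-\frac{p'}2A^2-\Big(g-\frac{p'}2\Big)\mathcal N
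$$
are martingales. The bracket of $Z$ has rate $p'^2+(1-p')\1_{\{X\ne0\}}$.
\end{Lemma}

\begin{proof}
A trade of side $s$ by a market maker increases both $X$ and $A$ by $s$, and leaves $Z$ unchanged. It changes the second process by $g+p'As-\frac{p'}2(2As+1)-(g-\frac{p'}2)=0$. At all other events, the second process changes by $A$ times the jump of $Z$. A broker order of sign $x'$ changes $Z$ by $(1-p')x+p'x'$, and an exogenous take changes it by $-p'x$. Since $\alpha'p'=1-p'$, the drift is zero and the bracket is as stated.
\end{proof}

When $n$ market makers are greedy, the book and the inventories form an irreducible finite chain. Let $\theta_n\in(0,1)$ be their long-run total number of trades per unit of time, and set $p_n:=\Lambda(1-\theta_n)$. These numbers do not depend on $g$.

\begin{Theorem}\label{thm:ex}
In the above market, let $n\ge1$ market makers be greedy.
\begin{enumerate}[\rm (i)]
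\item Calibration on an infinitely long tape returns exactly the prior with rate $\alpha_n=1/p_n-1$. If $g\ge p_n/2$, the greedy policy maximizes the long-run expected gain under this prior.
\item The long-run values predicted by this prior, and the true ones, are
$$
\begin{array}{l|c|c}
&\text{predicted}&\text{true}\\ \hline
\text{variance of the price per unit of time}&p_n&p_n+\theta_n\Lambda^2\\
\text{expected gain per trade}&g-p_n/2&g-\Lambda/2
\end{array}
$$
\item $\theta_n\to\theta$ and $p_n\to p$ as $n\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Every broker order is converted, taken by an investor, or taken by a market maker. The fraction of time with $X\ne0$ is thus $(1-\theta_n)/(1+\alpha_0)=p_n$, and orders are taken $1-p_n$ times per unit of time. By symmetry and the ergodic theorem, the calibrated rate is $(1-p_n)/p_n$ on both sides.

Apply Lemma \ref{lem:book} to the whole population, with $p'=\Lambda$. For fixed $n$, the process $A$ is bounded. The true gain per trade is thus $g-\Lambda/2$, and the true variance is $\Lambda^2+(1-\Lambda)p_n=p_n+\theta_n\Lambda^2$. Now apply it under the prior, with $p'=p_n$. For one market maker, it gives the gain $g-p_n/2$ per trade, whatever her strategy. For none, it gives the variance $p_n^2+(1-p_n)p_n=p_n$. This proves (ii).

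To finish (i), we show that the greedy policy maximizes the long-run number of trades under the prior. Call a broker order available if her clock rings before the next broker arrival and before the exogenous clock of rate $\alpha_n$. This does not depend on her strategy. The side $s$ offered by an available order is fair, and independent of her inventory $i$ at its arrival. Taking it increases $\mathcal N-I^2/\ell$ by $2(L-si)/\ell$. This amount is non-negative, and it vanishes when the trade is forbidden. The mean increase per available order is therefore at most $2L/\ell$, with equality for the greedy policy. As $I$ is bounded, (i) follows.

For (iii), observe the empirical law $\mu$ of the inventories at the broker arrivals. It is a Markov chain. In one step, an inventory $i<L$ moves up with probability $r(\mu_L)\mu_i$, and an inventory $i>-L$ moves down with probability $r(\mu_{-L})\mu_i$, where
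$$
r(z):=\frac{a/2}{1+\alpha_0+a(1-z)}.
$$
With $F(z):=(1-z)r(z)$, we have $\theta_n=\E[F(\mu_L)+F(\mu_{-L})]$ under the invariant law. When the steps occur at rate $n$, this is a density dependent chain with Lipschitz drift. It thus converges on compact time intervals to the solution of its mean equation \cite[Theorem 11.2.1]{EK}, and every limit of its invariant laws is invariant for that equation. In terms of $y_j:=\sum_{i\ge j}\mu_i$, the equation reads
$$
\dot y_j=r(y_L)(y_{j-1}-y_j)-r(1-y_{1-L})(y_j-y_{j+1}),\qquad -L<j\le L.
$$
At an equilibrium, $r(\mu_L)\mu_i=r(\mu_{-L})\mu_{i+1}$ for all $i<L$. Summing gives $F(\mu_L)=F(\mu_{-L})$. Since $F$ is strictly decreasing, $\mu_L=\mu_{-L}$, so $\mu$ is uniform.

Since $r$ is increasing, the Jacobian of the right-hand side has non-negative off-diagonal entries on the convex state space. The flow therefore preserves the componentwise order. The solutions started from the smallest and from the largest state are then monotone in time, and converge to the unique equilibrium. All other solutions lie between them. Hence the invariant laws concentrate at the uniform law, and $\theta_n\to2F(1/\ell)=\theta$.
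\end{proof}

\begin{Remark}
Take $\alpha_0=0$. The true variance is then $1$ for every $n$, while the calibrated one tends to $p$, which is arbitrarily small for large $a$. If $p<2g<1$ and $n$ is large, every market maker is optimal, finds her calibration confirmed, expects a profit, and loses money. For $\alpha=9$ and $g=1/4$, the limiting prior underestimates the variance tenfold. It predicts a gain of $0.20$ per trade, and the true result is a loss of $0.25$.

Now keep $\alpha$ fixed and vary the proportion of long-term investors, with $\alpha_0\in[0,\alpha)$. The limiting prior does not change, but the limiting true variance $p+\Lambda(\Lambda-p)$ takes every value in $(p,1]$.
\end{Remark}

\subsection{The memory of the price}

Set $\omega:=ap/2$ and
\begin{equation}\label{eq:K}
K(t):=\frac{4\omega}{L\ell}\sum_{0<j<\ell,\ j\text{ odd}}\cos^2\Big(\frac{\pi j}{2\ell}\Big)\exp\Big(-4\omega t\sin^2\frac{\pi j}{2\ell}\Big).
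\end{equation}
In this subsection, $\pi$ denotes the usual constant.

\begin{Proposition}\label{prop:mem}
Let $g\ge p/2$ and consider the greedy self-consistent triple. Then $K$ is a probability density on $[0,\infty)$, and the drift in Theorem \ref{thm:limit} solves
$$
\zeta_t=\zeta^0_t+\theta\int_0^tK(t-r)\zeta_r\,dr.
$$
Here $\zeta^0$ is a centered stationary Gaussian process, independent of $B^P$, with covariance $\frac12p^2\theta K(|t-r|)$. In particular, $\Cov(\Pc_T,\zeta_T)>0$ and $\Var(\Pc_T)>\sigma^2T$ for every $T>0$.
\end{Proposition}

\begin{proof}
The matrix $G$ is symmetric, with rate $\omega$ between neighbors. Let $v:=\e_L-\e_{-L}$, so that $D=-p\omega v$. Under the frozen rates, $N$ has drift $-xav/\ell$ and $X$ has drift $-x/p$. We can thus take $u(x)=-x\frac\theta{2L}v$ in Lemma \ref{lem:corr}. Then \eqref{eq:J} gives
$$
\xi J=\xi G+\frac{\theta\omega}{2L}(\xi\cdot v)\,v.
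$$
Under the frozen rates, successive broker orders add independent centered increments to $(N,P)$. An order moves $P$ by $\pm1$ with probability $p$, or moves one inventory along a given directed edge with probability $\omega/\ell$, and never does both. As $\bar\Sigma$ is the long-run covariance of $(N,P)$, the processes $B^P$ and $B^\xi$ are independent, and $B^\xi$ has covariance $-2G/\ell$.

Let $\xi^0$ solve $d\xi^0=\xi^0G\,dt+dB^\xi$ with $\xi^0_0=\xi_0$. It is stationary, because $GR_0+R_0G=2G/\ell$. Put $\zeta^0:=\xi^0\cdot D$. Variation of constants gives the stated equation, with
$$
K(t)=\frac\omega{2L}\,v\exp(tG)\cdot v.
$$
The covariance of $\zeta^0$ at lag $t$ is $p^2\omega^2\ell^{-1}\,v\exp(tG)\cdot v=\frac12p^2\theta K(t)$. Expanding $v$ on the eigenvectors $i\mapsto\sqrt{2/\ell}\cos(\pi j(i+L+\frac12)/\ell)$ of $G$ gives \eqref{eq:K}. Since $\iota G=-\omega v$, we have $\int_0^\infty v\exp(tG)\,dt=\iota/\omega$, and so $\int_0^\infty K=1$.

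Finally, $\zeta=\sum_{j\ge0}\theta^jK^{*j}*\zeta^0$ and $K>0$. All covariances of $\zeta$ are therefore positive, and $\zeta$ is independent of $B^P$. This gives the last two claims.
\end{proof}

In this market, the deviation of Theorem \ref{thm:dev} can thus be plain trend following. Also, the distance in Theorem \ref{thm:retrieve}(ii) does not vanish on $[0,nT]$, since the rescaled price has different Gaussian limits in the two models. The horizon $o(n)$ is therefore sharp.

\begin{Remark}
Wide inventory limits give a power-law kernel. With $t_L:=\ell^2/(\pi^2\omega)$, formula \eqref{eq:K} gives, for $t>0$,
$$
\lim_{L\to\infty}t_LK(t_Lt)=\frac8{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\exp(-j^2t).
$$
The right-hand side is equivalent to $2\pi^{-3/2}t^{-1/2}$ as $t\to0$.
\end{Remark}

\subsection{The corrected equilibrium}

The $\eps$-policy built on the greedy one takes an order with probability $1-3\eps/2$. Define $p$, $\theta$ and $\omega$ with $(1-3\eps/2)a$ in place of $a$. For $w(i)=-gi^2/\ell$, we get
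$$
Q_w=2g(L-si)/\ell+psi.
$$
This is non-negative on all admissible trades if $p\ell\le4g$. Since $iD_i=-p\omega L\1_{\{|i|=L\}}$, equation \eqref{eq:DPnu} then holds with $\nu=1$, uniform $m$ and $\rho=\theta g$. Theorem \ref{thm:nash} thus gives approximate equilibria in which the market makers absorb the share $\theta$ of the broker orders.

In these equilibria, the total inventory $A$ is a random walk up to $\tau$. It is valued at the market price and is not unwound, so the term in $A^2$ of Lemma \ref{lem:book} keeps growing. This reconciles the gain $g$ per trade with Theorem \ref{thm:ex}.

It also shows that the horizon $o(n^2)$ cannot be extended beyond the order $n^2$. If $\alpha_0=0$, the signed number of takes on the tape equals $A_t-A_0$, which never exceeds $2nL$ in absolute value. Under a fixed prior with a positive rate of takes, it is a centered random walk. On horizons much longer than $n^2$, this walk leaves that range with probability tending to one. The total variation distance between the two laws then tends to one, whatever the strategies.

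\section{Conclusion}

For the large populations considered here, the test proposed in \cite{BBEM} can always be passed: some queue-reactive prior is retrieved from the market that it generates. Passing it guarantees the right law on short windows. It does not guarantee the right volatility, the right gains, or the absence of very profitable deviations over a holding period. Formulas \eqref{eq:var} and \eqref{eq:gain} compute the errors from the prior and the policy, without simulation. A queue-reactive law can still be sustained as an approximate equilibrium, provided that the market makers react to the distribution of inventories. We have not treated agents who each carry a fixed share of the flow, or who cancel orders at their discretion. We also leave open whether Theorem \ref{thm:nash} holds when the market makers only see the anonymous tape.

\end{document}
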